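# Nonsmooth Optimization over Stiefel Manifold: Worst-Case Rates and Generic Convergence to Local Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Riemannian subgradient methods for minimizing a weakly convex function over the Stiefel manifold. Li, Chen, Deng, Qu, Zhu and So proved that these methods approach stationarity at rate $O(k^{-1/4})$, and suspected that this rate is not tight. We show that it is tight in the worst case: already for convex functions on the sphere in $\mathbb R^{10}$, no choice of bounded stepsizes improves it. Our main result is that such behavior is exceptional. After an arbitrarily small random linear perturbation of *any* weakly convex function, the full, incremental and stochastic methods need only $O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations. With nondegenerate noise, the stochastic method finds a point within distance $\varepsilon$ of a *local minimizer* in the same order of iterations. The constants depend on the dimension but are uniform over the function class. With diminishing stepsizes, the last iterate converges almost surely to a strict local minimizer at rate $k^{-1/2}$, up to logarithms. No semialgebraicity, active manifold, sharpness or good initialization is assumed. The analysis rests on a packing property of nearly stationary points, which we derive from the Hardy–Littlewood maximal inequality.

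**Key words** — Manifold optimization, weak convexity, subgradient method, saddle point avoidance, smoothed analysis, lower bound.

## 1 Introduction

This paper concerns the problem

$$\text{minimize } f(X)\quad\text{subject to } X\in \mathrm{St}(n,r):=\{X\in\mathbb R^{n\times r}:X^\top X=I_r\},\tag{1}$$

where $n\ge2$ and $f:\mathbb R^{n\times r}\to\mathbb R$ is $\tau$-weakly convex, meaning that $f+\frac\tau2\|\cdot\|_F^2$ is convex. The objective may be a finite average or an expectation. Robust subspace recovery, orthogonal dictionary learning and sparse blind deconvolution all have this form.

Li et al. [15] showed that the Riemannian subgradient method and its incremental and stochastic variants find an $\varepsilon$-nearly stationary point of (1) in $O(\varepsilon^{-4})$ iterations. For the two deterministic methods, they also proved linear convergence from an initial point close to a set of weak sharp minima.

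### 1.1 Motivations

**Question 1: what is the true global rate?** The closing section of [15] suggests that $k^{-1/4}$ is not tight, and points to the rate $k^{-1/2}$ of the proximal point method. Recent oracle lower bounds do not decide this on a given manifold, because their dimension grows with the accuracy.

**Question 2: what do the methods converge to?** A nearly stationary point can be a saddle point or a maximizer. One would like the iterates to converge to a local minimizer from any initialization. For nonsmooth problems, the known generic results of this kind require the objective to be semialgebraic, or more generally definable in an o-minimal structure. Unlike weak convexity, this assumption is not preserved by taking expectations. Even $x\mapsto\mathbb E|\langle y,x\rangle|$ violates it in the plane when $y$ has atoms in infinitely many directions.

### 1.2 Main contributions

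Write $f_V(X):=f(X)-\langle V,X\rangle$ for a linear perturbation of $f$. Our main result, Corollary 1, includes the following statement.

> Let $f$ be any weakly convex function. For almost every $V$ and from every initial point, the Riemannian stochastic subgradient method for $f_V$, with bounded nondegenerate noise and stepsizes $\log^3(k+2)/(k+2)$, converges almost surely to a strict local minimizer $X^\star$. Moreover, $\|X_k-X^\star\|_F=O(k^{-1/2}\log^{5/2}k)$.

The exponent $1/2$ is the statistical limit for a stochastic method, since for linear $f$ the task is to estimate the direction of a mean. We also obtain the following quantitative results.

- For random $V$, the $s$-nearly stationary points of $f_V$ fit into a bounded number $K$ of balls of radius $s$, *simultaneously for all $s>0$* (Section 3). We call this the packing property.
- Under this property, all three methods of [15] have iteration complexity $O(K\varepsilon^{-2}\log(1/\varepsilon))$ (Section 4).
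- The stochastic method returns a point within $\varepsilon$ of a local minimizer after $O(\varepsilon^{-2}\log(1/\varepsilon))$ iterations, uniformly over the function class (Section 5).
- Without perturbation, the subgradient method can require $\Omega(\varepsilon^{-4})$ iterations on $\mathrm{St}(10,1)$. This holds even if its bounded stepsizes are chosen with full knowledge of the objective (Section 6).

So the improvement suggested in [15] fails in the worst case, but holds for almost every instance.

The upper bounds identify the dependence on $\varepsilon$ and are not practical estimates. Our bound on $K$ is exponential in $nr$, and the constants in Section 5 are far larger. They also concern $f_V$ rather than $f$. However, a stationary point of $f_V$ has a Riemannian subgradient of $f$ of norm at most $\|V\|_F$. An isolated sharp local minimizer of $f$ remains a local minimizer of $f_V$ when $\|V\|_F$ is below its sharpness parameter.

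### 1.3 Connections with prior arts

**Complexity of weakly convex optimization.** The Moreau envelope analysis behind the $O(\varepsilon^{-4})$ bound is due to Davis and Drusvyatskiy [5]. Li and Pan [14] proved a matching oracle lower bound in high-dimensional Euclidean space, and Liu [16] treated randomized parallel algorithms. In fixed dimension, cutting-plane methods are faster [9], so our lower bound must exploit the subgradient update itself. Rates for semialgebraic functions are studied in [3].

**Convergence to local minimizers.** For smooth problems, avoidance of strict saddles by noisy methods goes back to Pemantle [18]. The closest nonsmooth results are those of Bianchi, Hachem and Schechtman [2] and of Davis, Drusvyatskiy and Jiang [7]. They show that the stochastic subgradient method avoids saddles lying on a suitable active manifold. For definable weakly convex functions, this structure is present after almost every linear perturbation [6, 7, 10]. Active manifolds also underlie the escape results in [4, 20] and the local rates in [8]. Our proof uses no such structure. Li [13] showed that semialgebraic functions can attract the method to a nonminimizing point for an open set of perturbations. Thus definability can be dropped from the generic theory, whereas weak convexity cannot simply be dropped.

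**Borrowed techniques.** Random perturbation of a worst-case input is the viewpoint of smoothed analysis [22]. Qualitative nondegeneracy under almost every linear perturbation, without definability, appears in [11]. We use Minty's parametrization through the proximal mapping [17], in its prox-regular form [19]. Counting nearly critical values is an idea of Yomdin [24], and our potential function imitates Kurdyka's desingularizing functions [12]. The escape argument uses the exponential barrier familiar from Hopf's lemma. The lower bound builds on Whitney's example [23] and Assouad's snowflake embedding [1].

### 1.4 Notations

We write $\mathrm{St}=\mathrm{St}(n,r)$ and $N=nr$. From now on $\|\cdot\|$ is the Frobenius norm and $B(X,t)$ is an open ball. The tangent space at $X$ is $T_X$, and $\mathcal P_{T_X}$ is the orthogonal projection onto it. The Lebesgue measure of a set $E$ is $|E|$. The symbol $\mathbb E_k$ denotes expectation conditional on the history up to $X_k$. Logarithms are natural.

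## 2 Preliminaries and Algorithms

### 2.1 Optimization over Stiefel manifold

Call $h:\mathbb R^{n\times r}\to\mathbb R$ *normalized* if it is $\frac18$-weakly convex and $\frac18$-Lipschitz on an open set containing $\mathrm{St}$. Every weakly convex function becomes normalized after division by a constant. Multiplying the stepsizes by the same constant leaves the iterates unchanged. Throughout, $h$ is normalized.

The Riemannian subdifferential is $\partial_Rh(X)=\mathcal P_{T_X}\partial h(X)$. A point is *stationary* if $0\in\partial_Rh(X)$, and every local minimizer on $\mathrm{St}$ is stationary. We denote the set of local minimizers by $\mathcal X$. The polar retraction is $\mathrm{Retr}_X(\xi)=(X+\xi)(I_r+\xi^\top\xi)^{-1/2}$.

We use two results from [15, Theorem 1 and Lemma 1]. For $X,Y\in\mathrm{St}$, $G\in\partial_Rh(X)$ and $\xi\in T_X$,

$$h(Y)\ge h(X)+\langle G,Y-X\rangle-\tfrac18\|Y-X\|^2,\tag{2}$$

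$$\|\mathrm{Retr}_X(\xi)-Y\|\le\|X+\xi-Y\|.\tag{3}$$

The normal component of $Y-X$ at $X$ equals $-\frac12X(Y-X)^\top(Y-X)$. Hence

$$\|(I-\mathcal P_{T_X})(Y-X)\|\le\tfrac12\|Y-X\|^2.\tag{4}$$

### 2.2 Surrogate stationary measure

For $Z$ in $U:=\{Z:\mathrm{dist}(Z,\mathrm{St})\le\frac14\}$, define

$$\varphi(Z)=\min_{Y\in\mathrm{St}}\Big\{h(Y)+\tfrac12\|Y-Z\|^2\Big\},$$

and let $P(Z)$ be the minimizer. For $X\in\mathrm{St}$, set $\Theta(X)=\|X-P(X)\|$. This is the stationary measure of [15] with envelope parameter $\lambda=1$.

**Lemma 1.** *Let $Z\in U$. If $Y$ is a local minimizer of $h+\frac12\|\cdot-Z\|^2$ on $\mathrm{St}$ and $\|Y-Z\|\le\frac12$, then for all $Y'\in\mathrm{St}$,*

$$h(Y')+\tfrac12\|Y'-Z\|^2\ge h(Y)+\tfrac12\|Y-Z\|^2+\tfrac18\|Y'-Y\|^2.\tag{5}$$

*The mapping $P$ is single-valued and $4$-Lipschitz on $U$. Moreover, $\Theta\le\frac14$, and $\Theta$ vanishes exactly at the stationary points.*

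*Proof of Lemma 1.* Optimality gives $\mathcal P_{T_Y}(Z-Y)\in\partial_Rh(Y)$. By (2) and (4),

$$h(Y')\ge h(Y)+\langle Z-Y,Y'-Y\rangle-\tfrac38\|Y'-Y\|^2,$$

which is (5) after expanding the square.

Now let $Y$ be a global minimizer, $a=\|Y-Z\|$ and $d=\mathrm{dist}(Z,\mathrm{St})$. Comparison with a point of $\mathrm{St}$ nearest to $Z$ gives $\frac12(a^2-d^2)\le\frac18(a+d)$. Hence $a\le d+\frac14\le\frac12$. This proves $\Theta\le\frac14$, and (5) proves uniqueness. Adding (5) for $Z$ and $Z'$ yields

$$\tfrac14\|P(Z)-P(Z')\|^2\le\langle Z-Z',P(Z)-P(Z')\rangle,$$

so $P$ is $4$-Lipschitz. The last claim follows from the optimality condition and (2). ∎

Using $P(X)$ as a candidate in the definition of $\varphi(X')$, and vice versa, gives

$$|\varphi(X)-\varphi(X')|\le\max\{\Theta(X),\Theta(X')\}\,\|X-X'\|+\tfrac12\|X-X'\|^2\qquad(X,X'\in\mathrm{St}).\tag{6}$$

### 2.3 A family of Riemannian subgradient methods

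The *stochastic* method iterates

$$X_{k+1}=\mathrm{Retr}_{X_k}(-\gamma_kG_k),\tag{7}$$

where an oracle returns $G_k\in T_{X_k}$ with $\|G_k\|\le1$ and $\mathbb E_kG_k\in\partial_Rh(X_k)$. The *full* method is the case $G_k\in\partial_Rh(X_k)$. If $h=\frac1m\sum_ih_i$ with each $h_i$ normalized, one iteration of the *incremental* method takes a subgradient step of size $\gamma_k/m$ on each of $h_1,\dots,h_m$ in turn. In Sections 2–5 the stepsizes are deterministic. We abbreviate $\varphi_k=\varphi(X_k)$ and $\Theta_k=\Theta(X_k)$.

**Lemma 2.** *Let $0<\gamma_k\le\gamma\le1$. For each of the three methods there is a random variable $D_k$ such that*

$$\varphi_{k+1}\le\varphi_k-\gamma_kD_k+\tfrac12\gamma_k^2,\qquad|D_k|\le\Theta_k,\qquad\mathbb E_kD_k\ge\tfrac14\Theta_k^2.\tag{8}$$

*Consequently,*

$$\mathbb E_k\exp\Big(\frac{\varphi_{k+1}-\varphi_k}{4\gamma}\Big)\le\begin{cases}1&\text{if }\Theta_k^2\ge4\gamma,\\ e^{\gamma/8}&\text{always.}\end{cases}\tag{9}$$

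*Proof of Lemma 2.* For (7), take $D_k=\langle G_k,X_k-P(X_k)\rangle$. The first inequality in (8) follows from (3), using $P(X_k)$ as a candidate for $\varphi_{k+1}$. The third follows from (2) and $h(X_k)\ge h(P(X_k))+\frac12\Theta_k^2$.

For the incremental method, [15, Proposition 1] gives, in our normalization,

$$\varphi_{k+1}\le\varphi_k-\tfrac14\gamma_k\Theta_k^2+\tfrac1{128}\big(\gamma_k^2+\tfrac14\gamma_k^3\big).$$

So we may take $D_k=\Theta_k^2/4$.

Finally, put $\theta=\gamma_k/(4\gamma)\le\frac14$. Hoeffding's lemma gives

$$\mathbb E_ke^{-\theta D_k}\le\exp(-\theta\Theta_k^2/4+\theta^2\Theta_k^2/2)\le e^{-\theta\Theta_k^2/8}.$$

The left side of (9) is therefore at most $\exp(\theta(4\gamma-\Theta_k^2)/8)$. ∎

The oracle assumptions are conditional on the past, so every estimate below can be restarted at a stopping time.

## 3 The Packing Property over Stiefel Manifold

This section introduces the property of the objective on which all our upper bounds rest. A set is *$s$-separated* if its points are at distance at least $s$ from one another.

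**Definition 1** (Packing property). The function $h$ has the *packing property* with integer parameter $K$ if, for every $s>0$, each $s$-separated subset of $\{X\in\mathrm{St}:\Theta(X)\le s\}$ has at most $K$ points.

### 3.1 Almost every perturbation has the packing property

**Theorem 1.** *Let $f$ be $\frac18$-weakly convex and $\frac1{16}$-Lipschitz on an open set containing $\mathrm{St}$. Let $V$ be uniform in $B(0,\sigma)$, where $0<\sigma\le\frac1{16}$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, the function $f_V$ has the packing property with*

$$K\le\frac1\delta\Big(\frac{27\sqrt r}{\sigma}\Big)^{N}.$$

*In particular, $f_V$ almost surely has the packing property with some finite $K$.*

*Proof of Theorem 1.* Let $P$ be the proximal mapping of the unperturbed function $f$. The map $\Phi(Z)=Z-P(Z)$ is $5$-Lipschitz on $U$. Completing the square shows that the proximal point of $f_V$ at $X$ is $P(X+V)$. The stationary measure of $f_V$ is therefore

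$$\Theta_V(X)=\|\Phi(X+V)-V\|.\tag{10}$$

Define a finite Borel measure and its maximal function by

$$\nu(E)=|\{Z\in U:\Phi(Z)\in E\}|,\qquad\nu^*(V)=\sup_{t>0}\frac{\nu(B(V,t))}{|B(V,t)|}.$$

Suppose that $X_1,\dots,X_J$ are $s$-separated and satisfy $\Theta_V(X_j)\le s$. Since $\Theta_V\le\frac14$ everywhere, it suffices to consider $s\le\frac14$. The balls $B(X_j+V,s/2)$ are then disjoint and contained in $U$. By (10), $\Phi$ maps each of them into $B(V,7s/2)$. Comparing volumes gives

$$J\le7^N\nu^*(V),$$

and this bound does not depend on $s$.

The Hardy–Littlewood inequality [21, Theorem 7.4] states that $|\{\nu^*>u\}|\le3^N\nu(\mathbb R^N)/u$ for all $u>0$. Here $\nu(\mathbb R^N)=|U|\le|B(0,\frac54\sqrt r)|$. Dividing by $|B(0,\sigma)|$ gives

$$\mathbb P\big(7^N\nu^*(V)>t\big)\le(27\sqrt r/\sigma)^N/t,$$

which proves the theorem. ∎

### 3.2 Geometric consequences

In the rest of Section 3 and in Sections 4 and 5, $h$ has the packing property with parameter $K$. Part (b) of the next proposition replaces the strict saddle property, and it holds at every scale.

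**Proposition 1.**

*(a) For every $s>0$, there are at most $K$ numbers such that each value of $\varphi$ on $\{\Theta\le s\}$ is within $\frac32s^2$ of one of them.*

*(b) Let $X\in\mathrm{St}$ and $0<t\le\min\{1,\mathrm{dist}(X,\mathcal X)\}$. Then some $Y\in\mathrm{St}$ satisfies*

$$\|Y-X\|\le t,\qquad h(Y)\le h(X)-\frac{t^2}{32K}.$$

*(c) There are at most $K$ stationary points. Each $X^\star\in\mathcal X$ has a neighborhood in $\mathrm{St}$ on which*

$$h(X)\ge\varphi(X)\ge h(X^\star)+\frac{\|X-X^\star\|^2}{64K}.$$

*Proof of Proposition 1.* (a) Take a maximal $s$-separated subset of $\{\Theta\le s\}$ and apply (6).

(b) Put $s=t/(4K)$. For $0\le j\le2K$, let $Y_j$ minimize $h$ over $B_j=\{Y\in\mathrm{St}:\|Y-X\|\le2js\}$. We have $\|Y_j-X\|=2js$, since otherwise $Y_j$ would be a local minimizer in $B(X,t)$. In particular, the points $Y_j$ are $s$-separated.

Suppose that $h(Y_{j+1})\ge h(Y_j)-s^2/2$ for some $j<2K$. A minimizer $Y'$ of $h+\frac12\|\cdot-Y_j\|^2$ over $B_{j+1}$ then satisfies $\|Y'-Y_j\|\le s$. So $Y'$ lies in the relative interior of $B_{j+1}$, and Lemma 1 gives $Y'=P(Y_j)$. Hence $\Theta(Y_j)\le s$.

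By the packing property, this happens for at most $K$ indices. At least $K$ other indices each give a decrease of more than $s^2/2$. Since $h(Y_j)$ is nonincreasing in $j$, we obtain $h(Y_{2K})\le h(X)-Ks^2/2$, as required.

(c) The first claim follows by letting $s\to0$ in Definition 1. Thus $\mathcal X$ is finite. For $X$ close to $X^\star$, apply (b) with $t=\|X-X^\star\|$. Local minimality gives $h(Y)\ge h(X^\star)$, so

$$h(X)\ge h(X^\star)+\|X-X^\star\|^2/(32K).$$

Since $P$ is continuous and fixes $X^\star$, this inequality also holds at $P(X)$ when $X$ is close enough to $X^\star$. Substitute it into $\varphi(X)=h(P(X))+\frac12\|X-P(X)\|^2$ and use the triangle inequality. ∎

## 4 Global Convergence

The analysis in [15] uses $\varphi$ as a potential. We reparametrize its values, giving more weight to those at which progress can be slow. For $u\in\mathbb R$ and $s>0$, define

$$w(u)=\min_{X\in\mathrm{St}}\big\{\Theta(X)^2+|\varphi(X)-u|\big\},\qquad\Psi_s(X)=\int_{\min_{\mathrm{St}}\varphi}^{\varphi(X)}\frac{du}{s^2+w(u)}.$$

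**Proposition 2.** *For $0<s\le\frac14$ and $s'\ge s$,*

$$0\le\Psi_s-\Psi_{s'}\le10K\log(s'/s),\qquad0\le\Psi_s\le11K\log(1/s).\tag{11}$$

*For any $s>0$ and $\gamma_k\le\min\{1,s^2/16\}$, each of the three methods satisfies*

$$\mathbb E_k\Psi_s(X_{k+1})-\Psi_s(X_k)\le\begin{cases}-\gamma_k/16&\text{if }\Theta_k>s,\\ \gamma_k^2/s^2&\text{always.}\end{cases}\tag{12}$$

*Proof of Proposition 2.* Proposition 1(a), applied at scale $\sqrt v$, shows that $|\{w\le v\}|\le5Kv$ for all $v>0$. The function $g(v)=(s^2+v)^{-1}-(s'^2+v)^{-1}$ is nonnegative and nonincreasing. The layer-cake formula gives

$$\int_{\mathbb R}g(w(u))\,du\le5K\int_0^\infty g(v)\,dv=10K\log(s'/s).$$

This is the first bound in (11).

Changing the signs of columns produces $2^r$ points of $\mathrm{St}$ that are $\frac14$-separated, so $K\ge2^r$. Hence $\Psi_1\le\max_{\mathrm{St}}h-\min_{\mathrm{St}}h\le\sqrt r/4\le K$. Taking $s'=1$ gives the second bound.

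For (12), put $W=s^2+w(\varphi_k)$ and $\Delta=-\gamma_kD_k+\gamma_k^2/2$. Since $w$ is nonnegative and $1$-Lipschitz,

$$\Big|\frac1{s^2+w(\varphi_k+u)}-\frac1W\Big|\le\frac{|u|}{Ws^2}.$$

Integrating and using (8), we obtain

$$\Psi_s(X_{k+1})-\Psi_s(X_k)\le\frac1W\Big(\Delta+\frac{\Delta^2}{2s^2}\Big).$$

Now $\Delta^2\le2\gamma_k^2\Theta_k^2+\gamma_k^4/2$. So the conditional expectation of the right side is at most

$$\frac{-\frac3{16}\gamma_k\Theta_k^2+\gamma_k^2}{W}.$$

This never exceeds $\gamma_k^2/s^2$. If $\Theta_k>s$, the numerator is at most $-\gamma_k\Theta_k^2/8$, while $W\le s^2+\Theta_k^2\le2\Theta_k^2$. ∎

**Theorem 2.** *Let $0<\varepsilon\le\frac14$. Run any of the three methods from any initial point with $0<\gamma_k\le\varepsilon^2/16$, and let $T_\varepsilon$ be the first $k$ with $\Theta(X_k)\le\varepsilon$. Then*

$$\mathbb E\sum_{k<T_\varepsilon}\gamma_k\le176K\log(1/\varepsilon).$$

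*In particular, the constant stepsize $\varepsilon^2/16$ gives $\mathbb ET_\varepsilon\le2816\,K\varepsilon^{-2}\log(1/\varepsilon)$.*

*Proof of Theorem 2.* Sum (12) with $s=\varepsilon$ over $k<\min\{T_\varepsilon,\ell\}$, apply (11), and let $\ell\to\infty$. ∎

The stepsize does not depend on $K$. For the full and incremental methods, the bound holds for every run.

## 5 Convergence to Local Minimizers

Without noise, a method started at a saddle point may stay there. In this section we consider (7) and assume that, for some $\omega\in(0,1]$,

$$\mathbb E_k\langle G_k,\xi\rangle^2\ge\omega\|\xi\|^2\quad\text{for all }\xi\in T_{X_k}.\tag{13}$$

This is the usual nondegeneracy condition. It can be enforced with $\omega=1/(4N)$: take a stochastic subgradient of norm at most $\frac12$ and add $\frac12\mathcal P_{T_{X_k}}W_k$, where $W_k$ is an independent uniform unit vector in $\mathbb R^{n\times r}$.

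Set

$$R=50\sqrt K,\qquad b=78R^2/\omega,\qquad p_0=\tfrac12e^{-bR^2},\qquad A=(R^2+2)K(2/p_0)^K.$$

In Sections 5.1 and 5.2, the stepsizes satisfy

$$\gamma/2\le\gamma_k\le\gamma\le(3bR)^{-2}.\tag{14}$$

We also write

$$s=4\sqrt\gamma,\qquad\mathcal C=\{\Theta\le s\},\qquad\mathcal N=\{X\in\mathrm{St}:\mathrm{dist}(X,\mathcal X)\le R\sqrt\gamma\},$$

and let $S$ be the first time at which $X_k\in\mathcal N$.

### 5.1 Escape without an active manifold

Near a nonsmooth saddle point, subgradients can be large, and the dynamics cannot be linearized. However, (2) prevents them from pushing the iterates strongly *away* from a nearby point of low value. This one-sided bound is enough.

**Proposition 3.** *Suppose that $Y\in\mathrm{St}$, $\|Y-X_0\|\le R\sqrt\gamma$ and $h(Y)\le\varphi(X_0)$. Put $q_k=\|X_k-Y\|^2/\gamma$. Let $S'$ be the first $k$ at which $q_k\le1$, $q_k\ge R^2+1$, or $\gamma k\ge R^2+1$. Then $\gamma S'\le R^2+2$ and $\mathbb P(q_{S'}\le1)\ge p_0$.*

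*Proof of Proposition 3.* The bound on $S'$ is immediate. Fix $k<S'$ and put $a_k=\langle G_k,X_k-Y\rangle$. We have $\|X_k-X_0\|\le3R\sqrt\gamma$. By the definition of the envelope,

$$h(X_k)\ge\varphi(X_0)-\tfrac12\|X_k-X_0\|^2\ge h(Y)-\tfrac92R^2\gamma.$$

Together with (2), this gives the first estimate below. The second follows from (4), (13) and $q_k>1$, and the third from $q_k\le2R^2$:

$$\mathbb E_ka_k\ge-5R^2\gamma,\qquad\mathbb E_ka_k^2\ge\omega\gamma/2,\qquad|a_k|\le R\sqrt{2\gamma}.$$

Let $\zeta_k=2b(\gamma_k/\gamma)a_k$. By (14), $|\zeta_k|\le1$. Since $e^\zeta\ge1+\zeta+\zeta^2/3$ on $[-1,1]$,

$$\mathbb E_ke^{\zeta_k}\ge1-10bR^2\gamma+\tfrac16b^2\omega\gamma=1+3bR^2\gamma\ge1+3b\gamma\ge e^{2b\gamma}.$$

The last step uses $b\gamma\le\frac13$.

By (3), $bq_{k+1}\le bq_k-\zeta_k+b\gamma$. Therefore $\exp(-bq_k-b\gamma k)$, stopped at $S'$, is a submartingale bounded by $1$. Optional stopping gives

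$$e^{-bR^2}\le\mathbb P(q_{S'}\le1)+e^{-b(R^2+1)},$$

and the claim follows. ∎

**Proposition 4.** *From any initial point,*

$$\mathbb E\sum_{k<S}\gamma_k\mathbf 1\{X_k\in\mathcal C\}\le A.$$

*Proof of Proposition 4.* Divide the trajectory into rounds, the first of which begins at the first visit to $\mathcal C$. Consider a round beginning before time $S$, at a point $X\in\mathcal C\setminus\mathcal N$. Apply Proposition 1(b) at $P(X)$ with $t=(R-4)\sqrt\gamma$. Since $h(P(X))\le\varphi(X)$ and $(R-4)^2\ge46^2K$, there is a point $Y\in\mathrm{St}$ with

$$\|Y-X\|\le R\sqrt\gamma,\qquad h(Y)\le\varphi(X)-66\gamma.$$

We may take $Y$ to be a measurably selected minimizer of $h$ on this closed ball. The definition of $\varphi(X)$ forces $\|Y-X\|>\sqrt\gamma$.

The first phase of the round runs until the stopping time of Proposition 3, and takes at least one step. With probability at least $p_0$, it ends at a point where $\varphi\le h(Y)+\gamma/2\le\varphi(X)-65\gamma$.

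The second phase, which may be empty, runs until the iterate is in $\mathcal C$. The next round begins there. This phase is almost surely finite by Theorem 2. During it, $e^{\varphi_k/(4\gamma)}$ is a supermartingale by (9). So $\varphi$ rises by $4\gamma$ or more with probability at most $e^{-1}<\frac12$.

Call a round *successful* if it lowers $\varphi$ by at least $60\gamma$. By convention, also count as successful every round that does not begin before $S$. Each round is successful with conditional probability at least $p_0/2$.

By Proposition 1(a), $\varphi(\mathcal C)$ is covered by $K$ intervals of length $48\gamma$. If $K$ consecutive successful rounds all began before $S$, they would give $K+1$ values in $\varphi(\mathcal C)$ that are $60\gamma$-separated. This is impossible. Grouping the rounds into blocks of $K$, we conclude that the expected number of rounds begun before $S$ is at most $K(2/p_0)^K$.

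Every step taken from $\mathcal C$ before time $S$ belongs to the first phase of such a round. The stepsizes in a first phase sum to at most $R^2+2$. ∎

### 5.2 Iteration complexity

**Theorem 3.** *Assume (13) and (14), and let the initial point be arbitrary.*

*(a) The first time $S$ at which $\mathrm{dist}(X_k,\mathcal X)\le50\sqrt{K\gamma}$ satisfies*

$$\mathbb ES\le\frac{176K\log(1/\gamma)+4A}{\gamma}.$$

*(b) For every $\eta\in(0,1)$, there is $C=C(K,\omega,\eta)\ge1$ with the following property. Use a constant stepsize $\gamma\le1/C$, let $T\ge C\gamma^{-1}\log(1/\gamma)$, and draw $\bar k$ independently and uniformly from $\{0,\dots,T-1\}$. Then*

$$\mathbb P\big(\mathrm{dist}(X_{\bar k},\mathcal X)\le C\sqrt\gamma\big)\ge1-\eta.$$

*Proof of Theorem 3.* (a) Since $s^2=16\gamma$, (12) gives

$$16\big(\mathbb E_k\Psi_s(X_{k+1})-\Psi_s(X_k)\big)\le-\gamma_k+2\gamma_k\mathbf 1\{X_k\in\mathcal C\}.$$

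By Proposition 4, for every integer $\ell\ge1$,

$$\mathbb E\sum_{k<S\wedge\ell}\gamma_k\le2A+16\,\mathbb E\big[\Psi_s(X_0)-\Psi_s(X_{S\wedge\ell})\big].\tag{15}$$

Apply (11), use $\gamma_k\ge\gamma/2$, and let $\ell\to\infty$.

(b) Set

$$\beta=\sqrt{5/\eta},\qquad\Gamma=5(2A+160K\log\beta)/\eta,\qquad\ell=\lceil\Gamma/\gamma\rceil.$$

Let $E_j$ be the event that none of $X_j,\dots,X_{j+\ell-1}$ lies in $\mathcal N$, and restart (15) at time $j$. Its left side is at least $\gamma\ell\,\mathbb P(E_j)$.

On the right side, replacing $\Psi_s$ by $\Psi_{\beta s}$ costs at most $160K\log\beta$, by (11). Continuing from the stopping time to time $j+\ell$ then costs at most $\gamma\ell/\beta^2$, by (12). Therefore

$$\mathbb P(E_j)\le\frac{2\eta}5+\frac{16}{\gamma\ell}\,\mathbb E\big[\Psi_{\beta s}(X_j)-\Psi_{\beta s}(X_{j+\ell})\big].$$

The last terms telescope when summed over $j$. For large $C$, this gives

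$$\frac1T\sum_{j<T}\mathbb P(E_j)\le\frac{2\eta}5+\frac{176K\log(1/s)}{\gamma T}\le\frac{3\eta}5.$$

Next, let $X^\star\in\mathcal X$. Adding (2) at $X_k$ and at $X^\star$ gives $\mathbb E_k\langle G_k,X_k-X^\star\rangle\ge-\frac14\|X_k-X^\star\|^2$. By (3),

$$\mathbb E_k\|X_{k+1}-X^\star\|^2\le(1+\gamma/2)\|X_k-X^\star\|^2+\gamma^2.$$

On the complement of $E_j$, iterate this inequality from the first visit to $\mathcal N$ in the window. We obtain

$$\mathbb E\big[\mathrm{dist}^2(X_{j+\ell},\mathcal X)\,\mathbf 1_{E_j^c}\big]\le e^{(\Gamma+1)/2}(R^2+\Gamma+1)\,\gamma.$$

For large $C$, Markov's inequality bounds the probability of $E_j^c\cap\{\mathrm{dist}(X_{j+\ell},\mathcal X)>C\sqrt\gamma\}$ by $\eta/5$. We also have $\mathbb P(\bar k<\ell)\le\eta/5$. The three failure probabilities sum to at most $\eta$. ∎

### 5.3 Convergence of the last iterate

**Theorem 4.** *Assume (13). Suppose that $\gamma_{k+1}\le\gamma_k\le2\gamma_{2k}$ for all large $k$, and that*

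$$\gamma_k\log^2k\to0,\qquad k\gamma_k/\log^2k\to\infty.$$

*Then, from any initial point, $X_k$ converges almost surely to a strict local minimizer $X^\star$, and*

$$\|X_k-X^\star\|=O(\sqrt{\gamma_k}\,\log k).$$

The hypotheses cover $\gamma_k=c(k+1)^{-a}$ for every $a\in(0,1)$, as well as $\gamma_k=c\log^3(k+2)/(k+2)$.

*Proof of Theorem 4.* Fix a large $k$. The stepsizes with indices in $[k,2k]$ satisfy (14) with $\gamma=\gamma_k\ge1/k$. Events in this window do not depend on later stepsizes, so Theorem 3(a) applies to them.

By Markov's inequality, any stretch of $C_1\gamma_k^{-1}\log k$ iterations in the window comes within $R\sqrt{\gamma_k}$ of $\mathcal X$ with conditional probability at least $\frac12$. Here $C_1$ depends only on $K$ and $\omega$. Use $\lceil2\log_2k\rceil$ consecutive stretches. Their total length $\ell_k=O(\gamma_k^{-1}\log^2k)$ is at most $k$. With probability at least $1-k^{-2}$,

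$$\mathrm{dist}(X_j,\mathcal X)\le R\sqrt{\gamma_k}\quad\text{for some }j\in(k,k+\ell_k].\tag{16}$$

By (9), $\exp\big(\varphi_j/(4\gamma_k)-(j-k)\gamma_k/8\big)$ is a supermartingale for $j\ge k$. The maximal inequality for nonnegative supermartingales shows that, with probability at least $1-k^{-2}$,

$$\max_{k\le j\le k+\ell_k}\varphi_j-\varphi_k\le4\gamma_k\big(\ell_k\gamma_k/8+2\log k\big)=O(\gamma_k\log^2k).\tag{17}$$

By the Borel–Cantelli lemma, almost surely (16) and (17) hold for all large $k$. We thus obtain times $k_i<k_{i+1}\le k_i+\ell_{k_i}$ and points $X_i^\star\in\mathcal X$ with $\|X_{k_i}-X_i^\star\|\le R\sqrt{2\gamma_{k_i}}$. The definition of $\varphi$ and (17) give

$$\varphi_j\le h(X_i^\star)+O(\gamma_j\log^2j)\qquad(k_i\le j\le k_{i+1}).\tag{18}$$

Choose $\rho>0$ so that the closed $\rho$-balls about the points of $\mathcal X$ are disjoint and Proposition 1(c) holds in each. For large $i$, (18) keeps these iterates out of the shell $\rho/2\le\|X-X_i^\star\|\le\rho$. They cannot jump over the shell, since $\|X_{j+1}-X_j\|\le\gamma_j\to0$. Hence $X_{i+1}^\star=X_i^\star$ for all large $i$. Combining (18) with Proposition 1(c) gives the rate. ∎

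We can now remove the packing assumption.

**Corollary 1.**

*(a) Let $f$ and $V$ be as in Theorem 1, and let $\delta\in(0,1)$. There is a constant $C$, depending only on $(n,r,\sigma,\omega,\delta)$, with the following property. For $\varepsilon\in(0,\frac12]$, run (7) on $f_V$ under (13), with $\gamma=(\varepsilon/C)^2$, for $\lceil C\gamma^{-1}\log(1/\gamma)\rceil$ iterations. With probability at least $1-\delta$, a uniformly chosen iterate is within $\varepsilon$ of a local minimizer of $f_V$.*

*(b) Let $f$ be any weakly convex function. For almost every $V\in\mathbb R^{n\times r}$, the conclusion of Theorem 4 holds for $f_V$, for every initial point and every bounded unbiased oracle satisfying (13).*

*Proof of Corollary 1.* For (a), apply Theorem 1 and Theorem 3(b), each with failure probability $\delta/2$.

For (b), Theorem 1 applies to $f/j$ for every large integer $j$. So $f_V/j$ has the packing property for almost every $V\in B(0,j/16)$. Discard the countable union of the exceptional sets. Given a remaining $V$ and an oracle, choose $j$ larger than both $16\|V\|$ and the oracle bound. Then apply Theorem 4 to $f_V/j$ with stepsizes $j\gamma_k$. ∎

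## 6 Tightness of the Worst-Case Rate

We now show that the perturbation cannot be omitted.

**Theorem 5.** *For every $\bar\gamma>0$, there is $c>0$ with the following property. For all $n\ge10$ and $T\ge1$, there are a normalized convex function $h$ on $\mathbb R^n$, a point $x_0\in\mathrm{St}(n,1)$ and a selection $G(x)\in\partial_Rh(x)$ such that, for every sequence $\gamma_k\in[0,\bar\gamma]$, the iterates $x_{k+1}=\mathrm{Retr}_{x_k}(-\gamma_kG(x_k))$ satisfy*

$$\min_{0\le k\le T}\Theta(x_k)\ge cT^{-1/4}.$$

The instance is fixed before the stepsizes are chosen. The theorem therefore covers adaptive rules and line searches with values in $[0,\bar\gamma]$.

The construction is a valley of length about $1/\varepsilon$ and slope about $\varepsilon$, containing about $\varepsilon^{-2}$ gates. At a gate, a long step throws the iterate up the wall, and coming back down undoes its progress. Each gate then costs about $\varepsilon^{-2}$ steps.

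In this section, $c$ and $C$ denote positive absolute constants, which may change from line to line. We write $\mathrm{grad}$ for the gradient on a unit sphere.

### 6.1 A long valley in fixed dimension

**Lemma 3.** *There is an absolute constant $\rho>0$ with the following property. For $n\ge10$ and $\varepsilon=2^{-J}$ with $J\ge2$, there is a curve $p$ from $[0,\varepsilon^{-2}]$ to the unit sphere of $\mathbb R^{n-1}$ such that every $u$ in*

$$\mathcal T=\{u:\|u\|=1,\ \|u-p(t)\|<2\rho\varepsilon\text{ for some }t\in[1,\varepsilon^{-2}-1]\}$$

*has a unique nearest point $p(t(u))$ on the curve. The functions $t(u)$ and $Q(u)=\frac12\|u-p(t(u))\|^2$ are smooth on $\mathcal T$, with*

$$\langle\mathrm{grad}\,t,\mathrm{grad}\,Q\rangle=0,\qquad c\le\varepsilon\|\mathrm{grad}\,t\|\le C,\qquad\|\mathrm{grad}\,Q\|^2\ge Q.\tag{19}$$

*Each $H\in\{Q,\ \varepsilon^2t,\ \varepsilon^2\sin t\}$ satisfies $\|\mathrm{grad}\,H\|\le C\varepsilon$ and*

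$$|H(u')-H(u)-\langle\mathrm{grad}\,H(u),u'-u\rangle|\le C\|u'-u\|^2\qquad(u,u'\in\mathcal T).\tag{20}$$

*Proof of Lemma 3.* Let $e_0,\dots,e_3$ be the standard basis of $\mathbb C^4\cong\mathbb R^8$, and define

$$a(t)=\sum_{j=0}^J2^{-j}\exp(\mathrm i\,4^j\varepsilon^2t)\,e_{j\bmod4},\qquad p(t)=\frac{(a(t),1)}{\|(a(t),1)\|}\in\mathbb R^9\subseteq\mathbb R^{n-1}.$$

We have $\|a\|\le2$, and the first three derivatives of $a$ have norm at most $2\varepsilon$.

Let $d=\varepsilon^2|t-t'|\in(0,1]$, and take the largest $j\le J$ with $4^jd\le1$. The $j$th term of $a(t)-a(t')$ has modulus at least $0.95\cdot2^jd$. The earlier terms in the same coordinate contribute at most $2^jd/15$. Later terms exist only if $4^jd>\frac14$, and then they contribute at most $2^{1-j}/15\le\frac8{15}2^jd$. Hence

$$\|a(t)-a(t')\|\ge2^jd/3\ge\tfrac16\min\{d/\varepsilon,\sqrt d\}.$$

The map from $a$ to $p$ is smooth and bi-Lipschitz on $\{\|a\|\le2\}$. Therefore

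$$\|p'\|,\|p''\|,\|p'''\|\le C\varepsilon,\qquad\|p(t)-p(t')\|\ge c\varepsilon\min\{|t-t'|,|t-t'|^{1/2}\}.\tag{21}$$

In particular, $\|p'\|\ge c\varepsilon$.

Consider any $u\in\mathbb R^{n-1}$ within $3\rho\varepsilon$ of $p(t_0)$, where $t_0\in[1,\varepsilon^{-2}-1]$. By (21), every nearest parameter lies within $C\rho$ of $t_0$. For small $\rho$, the second derivative of $\frac12\|u-p(t)\|^2$, namely

$$\mu=\|p'\|^2-\langle u-p,p''\rangle,$$

lies between $c\varepsilon^2$ and $C\varepsilon^2$ on that interval. So the nearest parameter is unique, and the implicit function theorem gives

$$\nabla t=p'/\mu,\qquad\nabla Q=u-p.$$

Differentiating once more gives $\|\nabla\mu\|\le C\varepsilon$, $\|\nabla^2t\|\le C\varepsilon^{-2}$ and $\|\nabla^2Q\|\le C$. At the nearest point, $p'$ is orthogonal to both $p$ and $u$. On the sphere, $\|\mathrm{grad}\,Q\|^2=2Q-Q^2$. This proves (19) and the gradient bounds.

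If $\|u-u'\|\le\rho\varepsilon$, then (20) follows from Taylor's theorem and (4). Otherwise $\|p(t(u))-p(t(u'))\|\le5\|u-u'\|$, and (21) gives $\varepsilon^2|t(u)-t(u')|\le C\|u-u'\|^2$. All the other terms in (20) are $O(\varepsilon^2+\varepsilon\|u-u'\|)$, which is $O(\|u-u'\|^2)$ in this case. ∎

### 6.2 The lower bound

*Proof of Theorem 5.* We will choose a large absolute constant $\Lambda$ and then a small absolute constant $\gamma_*$. Throughout, $\varepsilon=2^{-J}$ is small enough in terms of these.

*Step 1: the objective.* Write a unit vector as $x=(z,y)\in\mathbb R\times\mathbb R^{n-1}$ and put $u=y/\|y\|$. On the relatively open set $\Omega=\{|z|<\frac12,\ u\in\mathcal T\}$, define

$$F(x)=|z|+Q(u)-\varepsilon^2t(u)+\max\big\{0,\ |z|-\Lambda\varepsilon^2(2-\sin t(u))\big\}.$$

This is the maximum of four smooth functions $F_i$, namely

$$\pm z+Q-\varepsilon^2t\qquad\text{and}\qquad\pm2z+Q-\varepsilon^2t-\Lambda\varepsilon^2(2-\sin t).$$

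Their gradients have norm at most $3$. On $\Omega$, the map $x\mapsto u$ agrees with a map on $\mathbb R^n$ whose first and second derivatives are bounded. So (20) and (4) give a constant $C_\Lambda$ such that, for $x,x'\in\Omega$,

$$F_i(x')\ge F_i(x)+\langle\mathrm{grad}\,F_i(x),x'-x\rangle-C_\Lambda(1-\langle x,x'\rangle).$$

The right side is affine in $x'$. Its supremum over $i$ and $x\in\Omega$ is a convex, $(3+C_\Lambda)$-Lipschitz function $f$ on $\mathbb R^n$ that equals $F$ on $\Omega$.

If $F_i$ is active at $x\in\Omega$, then $\mathrm{grad}\,F_i(x)\in\partial_Rf(x)$. Let $G(x)$ be any such gradient, and choose $G$ arbitrarily outside $\Omega$. Start at $x_0=(0,p(\pi))$. We first analyze the method on $f$ with stepsizes in $[0,\gamma_*]$.

*Step 2: one iteration.* Suppose that the current point satisfies

$$|z|\le2\gamma_*,\qquad Q\le\tfrac12\rho^2\varepsilon^2,\qquad\pi\le t\le\tfrac12\varepsilon^{-2}.\tag{22}$$

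The selected subgradient has the form

$$G=\alpha(1-z^2,-zy)+(0,v/\|y\|),\qquad v=\mathrm{grad}\,Q+\beta\varepsilon^2\,\mathrm{grad}\,t.$$

Here $\alpha z\ge0$, and $(|\alpha|,\beta)$ is either $(1,-1)$ or $(2,\Lambda\cos t-1)$. The second case is forced when $|z|>3\Lambda\varepsilon^2$. Also $\|v\|\le C\Lambda\varepsilon$.

A step of size $\gamma$ gives exactly

$$z^+=\frac{z-\gamma\alpha(1-z^2)}{\sqrt{1+\gamma^2\|G\|^2}},\qquad u^+=\mathrm{Retr}_u(-\tilde\gamma v),\qquad\tilde\gamma=\frac{\gamma}{(1-z^2)(1+\gamma\alpha z)}.$$

For small $\gamma_*$, we have $\gamma/2\le\tilde\gamma\le2\gamma$, $u^+\in\mathcal T$, and

$$|z^+|\le\max\{|z|,2\gamma\},\qquad|z^+-z|\le3\gamma,\qquad|z^+|\ge\gamma/2-|z|.\tag{23}$$

By (19) and (20),

$$Q^+\le(1-\tilde\gamma)Q+C\Lambda^2\tilde\gamma^2\varepsilon^2,\qquad|t^+-t+\kappa\beta\gamma|\le C\Lambda^2\gamma^2,\tag{24}$$

where $\kappa\in[c_1,C_1]$ for positive absolute constants $c_1,C_1$ that do not depend on $\Lambda$.

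Put $M=4C_1$, and choose $\Lambda$ with $c_1(\Lambda/2-2)\ge3M$. Then choose $\gamma_*$ so small that the two error terms in (24) are at most $\tilde\gamma\rho^2\varepsilon^2/2$ and $c_1\gamma$, respectively. Require also that $|t^+-t|\le\frac14$ and $2M\gamma_*\le\frac14$.

The first two conditions in (22) are now preserved. When $\cos t\le0$, we have $\beta\le-1$ and hence $t^+\ge t$. So the condition $t\ge\pi$ is preserved too. Thus (22) holds until $t$ first exceeds $\varepsilon^{-2}/2$.

*Step 3: the gates.* Define $\Pi=t-M|z|$. Then $0\le t-\Pi\le\frac14$, and one step changes $\Pi$ by at most $\frac12$. We claim that

$$\cos t\ge\tfrac12\quad\Longrightarrow\quad\Pi^+-\Pi\le6M\Lambda\varepsilon^2.\tag{25}$$

If $|z|>3\Lambda\varepsilon^2$, then $\beta\ge\Lambda/2-1$, so $t^+-t\le-3M\gamma$. By (23), $\Pi^+\le\Pi$. If $|z|\le3\Lambda\varepsilon^2$, then $\beta\ge-1$, so $t^+-t\le M\gamma/2$. By (23) again,

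$$\Pi^+-\Pi\le M\gamma/2-M(\gamma/2-2|z|)\le6M\Lambda\varepsilon^2.$$

This proves (25).

Before $t$ can exceed $\varepsilon^{-2}/2$, the quantity $\Pi$ must cross at least $c\varepsilon^{-2}$ of the disjoint intervals $[2\pi j-1,2\pi j]$. On entering one from below, it lands in the lower half. While $\Pi$ is in the interval, $\cos t\ge\frac12$. By (25), each crossing takes at least $(12M\Lambda\varepsilon^2)^{-1}$ steps. Therefore (22) holds for all $k\le c\varepsilon^{-4}$.

*Step 4: nonstationarity.* Let $h=\theta f$ with selection $\theta G$, where $\theta>0$ is small enough that $h$ is normalized and $\theta\bar\gamma\le\gamma_*$. The preceding analysis applies to every run on $h$ with stepsizes in $[0,\bar\gamma]$.

Let $x$ satisfy (22) and put $\hat x=P(x)$. Either $\Theta(x)\ge c\varepsilon$, or $\hat x\in\Omega$. In the second case there are two possibilities.

- If $\hat z\ne0$, moving along the meridian toward the equator decreases $F$ at rate at least $\frac12$.
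- If $\hat z=0$, the last term of $F$ vanishes nearby. Moving along the equator in the direction of $\mathrm{grad}\,t$ decreases $F$ at rate $\varepsilon^2\|\mathrm{grad}\,t\|\ge c\varepsilon$.

Along either unit direction, $\frac12\|\cdot-x\|^2$ increases at rate at most $\Theta(x)$. Optimality of $\hat x$ forces $\Theta(x)\ge c\theta\varepsilon$. Choosing $\varepsilon$ to be a power of two comparable to a small multiple of $T^{-1/4}$ completes the proof. ∎

## 7 Extension

The results of Sections 3–5 for method (7) also hold for the projected subgradient method over any compact convex set $\mathcal D$. Replace $T_X$ by the whole space, the retraction by the projection of $X+\xi$ onto $\mathcal D$, and $\partial_Rh$ by $\partial h$ in the oracle. Stationarity now means that $-\partial h(X)$ meets the normal cone.

Inequalities (2) and (3) are then standard, and (5) follows from strong convexity. Inequality (4) is not needed. At a stationary point, (2) holds on $\mathcal D$ with $G=0$, which is all that Theorem 3(b) uses.

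Two further changes are needed. In Theorem 1, $\sqrt r$ becomes the radius, taken to be at least $1$, of a ball containing $\mathcal D$. In Proposition 2, the bound $\Psi_1\le K$ follows by placing $\frac14$-separated points along a diameter of $\mathcal D$. All other steps are unchanged.

## 8 Conclusion

The rate $k^{-1/4}$ of [15] cannot be improved by any choice of bounded stepsizes, even on a fixed sphere. Yet after almost every linear perturbation of any weakly convex function, the rate becomes $k^{-1/2}$ up to logarithms, and the stochastic method converges to a strict local minimizer. Both improvements follow from a single packing bound.

Several questions remain open. The constants in Theorem 3 are probably far from optimal. It would be useful to know which statistical models have a packing parameter polynomial in the dimension, at least on the region that the iterates visit. We also do not know the smallest dimension in which Theorem 5 holds.
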